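# Quasi-polynomial bounds for most informative explanations in Boolean trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Most Informative Explanation asks whether some $l$ variables from a set $\mathbf M$ in a Bayesian network have a joint value assignment with probability above a threshold. Kwisthout, who introduced the problem, left open whether bounded treewidth and high probability make it tractable. We show that for every fixed rational threshold in $[1/2,1)$ it is W[1]-hard, with parameter $l$ or $|\mathbf M|-l$, already in trees of binary variables without evidence. Under the Exponential Time Hypothesis (ETH), such instances of length $L$ cannot be solved in time $L^{o(\log L)}$. We also show that all trees of $n$ binary variables can be solved exactly in time $n^{O(\log^5 n)}L^{O(1)}$. Under ETH, the problem in these trees is therefore neither in P nor NP-hard. With three values per variable, it is NP-complete in trees at each of these thresholds.

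## 1 Introduction

In the Partial MAP problem, the variables that make up an explanation are given, and only their values are sought. Kwisthout [11] proposed Most Informative Explanation, in which the variables are chosen as well, so that a reasoner can be as specific as a required level of confidence allows. This choice cannot be made greedily.

**Example 1.1.** *A mechanic believes with probability 0.9 that a car's battery is worn. Independently, she believes with probability 0.85 that its belt has snapped. The alternator stands still exactly when the belt has snapped. Her best single statement concerns the battery. Yet the only two statements she can make together with confidence above 0.8 concern the belt and the alternator.*

Partial MAP is tractable when the treewidth tw is bounded and the probability $p$ of the best explanation is high. Whether the same holds for Most Informative Explanation is left open in [11]. That paper proves hardness for a variant with a different objective, using a variable with unboundedly many values. It also lists the problem as fixed-parameter tractable for $(1-p,\mathrm{tw},l)$, $(1-p,\mathrm{tw},|\mathbf M|-l)$ and $(\mathrm{tw},l)$. The trade-off between probability and information is developed further in [12].

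The closest other results concern Partial MAP, which is the case $l=|\mathbf M|$. It is NP-hard in polytrees [14], and de Campos [5] proved it NP-hard in binary polytrees and in trees with a bounded number of values per variable. For trees of binary variables, he reported experiments that may suggest tractability [6]. These hardness results carry over to our problem, but they cover neither fixed thresholds nor trees of binary variables.

In this paper we prove a lower bound under both restrictions at once. Unless FPT = W[1], it answers the open question negatively. It also shows that the three tractability entries above hold only in the weaker sense of polynomial time for each fixed parameter value. We then prove that, under ETH, this lower bound cannot be strengthened to NP-hardness: a simple message passing algorithm always runs in quasi-polynomial time on trees of binary variables.

Section 2 contains preliminaries. The lower bounds are proved in Section 3 and the upper bound in Section 4. Section 5 summarizes the results.

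## 2 Preliminaries

A Bayesian network is a *tree* if every variable has at most one parent; its treewidth is then at most one. Following [6], we call a tree *Boolean* if all its variables are binary. Probabilities are rational numbers written in binary. We write $n$ for the number of variables and $L$ for the length of the input. The problem from [11] is the following.

MOST INFORMATIVE EXPLANATION (MIE)

**Instance:** A Bayesian network, observed values $\mathbf e$ for some variables, a set $\mathbf M$ of unobserved variables, an integer $0\le l\le|\mathbf M|$, and a rational $0\le q<1$.

**Question:** Do some $l$ variables of $\mathbf M$ have a joint value assignment $\mathbf m_l$ with $\Pr(\mathbf m_l,\mathbf e)>q$?

In trees, inference takes polynomial time, so MIE is in NP. Our reductions start from the next problem.

$k$-SUM

**Instance:** $k$ nonempty lists of integers.

**Question:** Is there a *transversal*, that is, a choice of one entry from each list, with sum zero?

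This problem is W[1]-hard with parameter $k$ [7, 1]. ETH states that, for some $c>0$, 3-SAT with $h$ variables cannot be solved in time $O(2^{ch})$. By sparsification [10] and the textbook reduction, the same then holds for Subset Sum with $h$ numbers of $O(h)$ bits. Subset Sum reduces to $k$-SUM with lists of length at most $2^{\lceil h/k\rceil}$: split the numbers into $k$ blocks, list the subset sums of each block, and subtract the target from the first list. Taking $k=h$ shows that $k$-SUM is NP-hard.

We also use a standard bound from real algebraic geometry.

**Fact 2.1** ([4, Chapters 7 and 14]). *Consider $m\ge2$ real polynomials of degree at most three in $(\eta,\eta',\theta)\in\mathbb R^2\times\mathbb R^D$, where $D\ge1$. Let $S(\theta)$ be the set of sign vectors they attain as $(\eta,\eta')$ varies. Then $S(\theta)$ takes $m^{O(D)}$ different values.*

Indeed, block elimination gives $m^{O(1)}$ polynomials in $\theta$ of bounded degree such that $S(\theta)$ is constant on each connected component of each of their sign conditions. There are $m^{O(D)}$ such components.

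## 3 Lower Bounds

Throughout this section, $q\in[1/2,1)$ is a fixed rational. Our networks have no evidence, so the results hold for joint and conditional probabilities alike.

### 3.1 Constructing the Network

We first encode a quadratic optimization problem in a tree. Suppose that we are given:

- a Markov chain $H_1\to\dots\to H_m$;
- rational-valued functions $g_i=g_i(H_i)$ with $\mathbb E g_i=0$;
- rationals $c_1,\dots,c_m$, $\kappa$, and $0<\gamma\le1$;
- positive integers $w_1,\dots,w_m$ and $l$, written in unary, with $w_i\le l/2$.

For $S\subseteq\{1,\dots,m\}$, put
$$w(S)=\sum_{i\in S}w_i,\qquad Q(S)=\sum_{i,j\in S,\ i<j}\mathbb E[g_ig_j]-\sum_{i\in S}c_i .$$
We assume that some set has weight $l$, and write $Q^*=\max\{Q(S):w(S)=l\}$.

Give each $H_i$ a binary child $Y_i$ with
$$\Pr(Y_i=\text{TRUE}\mid H_i)=\rho^{w_i}(1+\varepsilon g_i-\varepsilon^2c_i),$$
where $\rho$ and $\varepsilon$ are chosen below. Attach to $Y_i$ a path of $w_i-1$ deterministic copies. The set $\mathbf M$ consists of all the $Y_i$ and their copies. The network is a tree of maximum degree three.

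**Lemma 3.1.** *One can choose $\rho$ and $\varepsilon$, and construct the network, in polynomial time so that the MIE instance is positive if $Q^*\ge\kappa$ and negative if $Q^*\le\kappa-\gamma$.*

*Proof.* Put
$$B=1+|\kappa|+\sum_i(\max|g_i|+|c_i|),\qquad \delta=\frac{1-q}{2l}\le\frac18,\qquad \varepsilon=\frac{\delta\gamma}{32B^3}.$$
Let $F(S)=\mathbb E\prod_{i\in S}(1+\varepsilon g_i-\varepsilon^2c_i)$. As a polynomial in $\varepsilon$, it begins with $1+\varepsilon^2Q(S)$. Its coefficients are bounded in absolute value by those of $\exp(B\varepsilon+B\varepsilon^2)$, which is less than 8 at $\varepsilon=1/B$. Hence
$$|F(S)-1|\le8(\varepsilon B)^2,\qquad |F(S)-1-\varepsilon^2Q(S)|\le8(\varepsilon B)^3\le\varepsilon^2\gamma/4. \tag{1}$$
Let $F^-=1+\varepsilon^2(\kappa-3\gamma/4)$ and $F^+=1+\varepsilon^2(\kappa-\gamma/4)$. The numbers $F^\pm$, $F(S)$ and $1+\varepsilon g_i-\varepsilon^2c_i$ are all within $\delta/4$ of 1. In particular,
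$$q/F^-\le(1+q)/2=1-l\delta\le(1-\delta)^l.$$
Bisection finds, in polynomial time, a positive rational $\rho$ with $q/F^+<\rho^l\le q/F^-$. Then $\rho\le1-\delta$, so the tables contain valid probabilities. They have polynomial length because the $w_i$ are in unary.

We have $\Pr(Y_i=\text{TRUE})\ge\sqrt{q/F^+}\,(1-\delta/4)>1/2$. An explanation with probability above $q$ therefore uses only the value TRUE. Let $S$ be the set of indices $i$ for which it mentions $Y_i$ or a copy. Then $w(S)\ge l$, and its probability is $\rho^{w(S)}F(S)$. If $w(S)>l$, this is at most
$$q\,\frac{(1-\delta)(1+\delta/4)}{1-\delta/4}<q.$$
Conversely, every $S$ of weight $l$ gives an explanation of size $l$. So the instance is positive exactly if $\rho^lF(S)>q$ for some $S$ of weight $l$. By (1), $Q(S)\ge\kappa$ implies $F(S)\ge F^+$, and $Q(S)\le\kappa-\gamma$ implies $F(S)\le F^-$. The choice of $\rho$ completes the proof. $\square$

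In both cases the best explanation has probability $p\ge q-\delta$. Thus $1-p$ can be made arbitrarily small by fixing $q$ close to 1.

### 3.2 Computational Complexity

Take a $k$-SUM instance. By padding, assume that $k\ge3$ and that every list has at least two entries. Number the entries $a_1,\dots,a_m$ list by list, in nondecreasing order within each list. Let $d_i\in\{1,\dots,k\}$ be the list containing $a_i$, and let $A=k\max_i|a_i|+1$. Define
$$u_i=\frac{d_i+a_i/A}{k+1},\qquad w_i=k2^k+2^{d_i-1},\qquad l=k^22^k+2^k-1 .$$
Then $0<u_1\le\dots\le u_m<1$ and $w_i\le l/2$.

Let $U$ be uniform on $[0,1]$, and let $H_i$ be the indicator of $U\le u_i$. These indicators form a binary Markov chain: state 1 is absorbing, and the probability of moving from $H_i=0$ to $H_{i+1}=1$ is $(u_{i+1}-u_i)/(1-u_i)$. Finally, put
$$g_i=H_i-u_i,\qquad c_i=(k/2-d_i)u_i+u_i^2/2.$$
The resulting function $Q$ has the form of a half-product, whose unconstrained minimization is NP-hard [3]. Here we maximize it, and the weight constraint supplies the hardness.

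**Theorem 3.2.** *Fix a rational $q\in[1/2,1)$, and let $t$ denote either $l$ or $|\mathbf M|-l$. In Boolean trees of maximum degree three without evidence, MIE with threshold $q$ is W[1]-hard with parameter $t$. Under ETH, it cannot be solved in time $f(t)L^{o(\log t)}$ for any function $f$, nor in time $L^{o(\log L)}$.*

*Proof.* We claim that the sets of weight $l$ are exactly the transversals. Every transversal has weight $l$. A set of more than $k$ entries weighs more than $l$, and a set of fewer than $k$ weighs at most $(k-1)(k2^k+2^{k-1})<l$. For a set of $k$ entries, weight $l$ means that $k$ powers of two sum to $2^k-1$. These powers must be distinct, since otherwise merging two would express $2^k-1$ with fewer than $k$ powers. This proves the claim.

For $i<j$ we have $\mathbb E[g_ig_j]=u_i-u_iu_j$. Let $S$ be a transversal and let $s=\sum_{i\in S}u_i$. Exactly $k-d_i$ members of $S$ follow a member $i$, so
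$$
\begin{aligned}
Q(S)&=\sum_{i\in S}(k-d_i)u_i-\frac12\Big(s^2-\sum_{i\in S}u_i^2\Big)-\sum_{i\in S}c_i\\
&=\frac{ks-s^2}{2}=\frac{k^2}{8}-\frac{\big(\sum_{i\in S}a_i\big)^2}{2A^2(k+1)^2}.
\end{aligned}
$$
Lemma 3.1, with $\kappa=k^2/8$ and $\gamma=1/(2A^2(k+1)^2)$, now reduces $k$-SUM to MIE. The reduction takes time polynomial in its input and in $2^k$, and $l=2^{O(k)}$.

For the parameter $|\mathbf M|-l$, use the explanation size $l'=\sum_iw_i-l\ge l$. The sets of weight $l'$ are the complements of transversals. Replace $c_i$ by $c_i'=\sum_{j\ne i}\mathbb E[g_ig_j]-c_i$, and call the new objective $Q'$. Expanding gives
$$Q'(\{1,\dots,m\}\setminus S)=Q'(\{1,\dots,m\})+Q(S).$$
So Lemma 3.1 applies after shifting $\kappa$, and $|\mathbf M|-l'=2^{O(k)}$. This proves both W[1]-hardness claims.

Starting from Subset Sum with $h$ numbers, either reduction gives $\log t=O(k)$ and $L\le2^{O(k+h/k)}h^{O(1)}$. With $k$ a sufficiently large constant, time $f(t)L^{o(\log t)}$ would be $O(2^{ch})$ for any prescribed $c>0$. With $k=\lceil\sqrt h\rceil$, time $L^{o(\log L)}$ would be $2^{o(h)}$. Both contradict ETH. $\square$

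A third value makes the copies unnecessary. Under ETH, trying all explanations, in time $L^{O(l)}$, is then optimal up to the constant in the exponent.

**Theorem 3.3.** *Fix a rational $q\in[1/2,1)$. In trees with at most three values per variable and no evidence, MIE with threshold $q$ is NP-complete. Under ETH, it cannot be solved in time $f(l)L^{o(l)}$ for any function $f$.*

*Proof.* Put $b_i=a_i+A(k2^{d_i-1}-2^k+1)$. A set of $k$ indices has $\sum b_i=0$ exactly if $\sum a_i=0$ and $\sum2^{d_i-1}=2^k-1$, that is, exactly if it solves the $k$-SUM instance.

Let $J$ be uniform on $\{1,\dots,m\}$. The variables $H_i=\operatorname{sign}(J-i)$ form a Markov chain with three states. Put $g_i=b_i(m\mathbf 1[H_i=0]-1)$, $c_i=b_i^2/2$, $w_i=1$ and $l=k$. Then $\mathbb E g_i=0$ and $\mathbb E[g_ig_j]=-b_ib_j$ for $i\neq j$, so $Q(S)=-\frac12(\sum_{i\in S}b_i)^2$. Lemma 3.1 with $\kappa=0$ and $\gamma=1/2$ gives a polynomial-time reduction. The ETH bound follows as before, with $k$ a large constant. $\square$

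## 4 An Upper Bound

We now show that Boolean trees can be solved in quasi-polynomial time. The algorithm discards messages that can never be the best, as in [16] and, with Pareto sets, in [5]. Our contribution is the bound on the number of messages that remain.

### 4.1 A Message Passing Algorithm

A *message tree* is a rooted tree in which every inner node has two children. The edge above a node $u$ carries a nonnegative $2\times2$ matrix $T_u$. Every leaf has between one and three *options*, each with a *size* in $\{0,1\}$ and a nonnegative vector in $\mathbb R^2$.

A *selection* $\sigma$ at a node $v$ picks one option at every leaf below $v$. Its size $|\sigma|$ is the sum of the sizes picked. Its *message* $\phi_v(\sigma)$ is the option's vector if $v$ is a leaf. If $v$ has children $u$ and $u'$, it is the entrywise product of $T_u\phi_u(\sigma)$ and $T_{u'}\phi_{u'}(\sigma)$.

A Boolean tree with $n\ge2$ variables gives a message tree with $n$ leaves. First connect its components by arcs that carry no dependence. The leaf for a variable $X$ has an option of size 0, whose vector is the indicator of the observed value if $X$ is observed, and $(1,1)$ otherwise. If $X\in\mathbf M$, it also has the options $(1,0)$ and $(0,1)$, of size 1. Join this leaf to the message trees of the children of $X$, one at a time. Each join uses the identity matrix on the side of $X$ and the child's probability table on the other side. Then $\Pr(\mathbf m_l,\mathbf e)$ is the inner product of the root's prior with the message of the corresponding selection.

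Among the messages of selections of a given size at $v$, call a vector *extreme* if it is the only maximizer of $\langle\omega,\cdot\rangle$ for some positive vector $\omega$. For every nonnegative $\omega$, some extreme vector attains the maximum: approach $\omega$ by positive vectors for which there are no ties. A message depends linearly, with nonnegative coefficients, on the message of either child. Hence every extreme vector at $v$ arises from extreme vectors at its children.

The algorithm works upwards. It combines all pairs of extreme vectors of the children and, for each size, keeps the extreme results by a planar convex hull computation. All numbers are rationals of polynomial length. The running time is thus polynomial in $L$ and in the largest number of extreme vectors at a node. Since every node is the root of its own message tree, it suffices to count them at the root.

For this count, we may assume that all entries are positive, and count *optimal selections* instead. These are the selections at the root that, for some positive *witness* $\omega$, have a strictly larger value $\langle\omega,\phi\rangle$ than all other selections of their size. To see this, fix one $\omega$ for each extreme vector. Replace zeros by small positive numbers, and multiply each option's vector by a generic factor close to 1. Each fixed $\omega$ now has a unique maximizing selection of the relevant size. If the perturbation is small enough, that selection originally produced the corresponding extreme vector. So distinct extreme vectors of a given size yield distinct optimal selections.

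### 4.2 Describing Optimal Selections by Rules

The *level* of a node with $t$ leaves below it is $\lfloor\log_2t\rfloor$. At most one child of a node has the same level as that node. The nodes of a level $j\ge1$ therefore form paths, none of which lies below another.

Write such a path, from the bottom up, as $v_1,\dots,v_m$, and let $v_0$ be a child of $v_1$. The path has *sites* $0,\dots,m$. Site 0 is the node $v_0$, and site $i\ge1$ is the child $u$ of $v_i$ other than $v_{i-1}$. A selection $\alpha$ at site $i$ delivers a vector $z(\alpha)$ to $v_i$, namely $\phi_{v_0}(\alpha)$ if $i=0$ and $T_u\phi_u(\alpha)$ otherwise. Its *score* at $\mu\in(0,1)$ is
$$\mathrm{sc}(\alpha,\mu)=(1-\mu)\ln z_0(\alpha)+\mu\ln z_1(\alpha).$$

Fix a witness for every optimal selection $\sigma$. The value of $\sigma$ is a sum of products, with one term for each assignment of states in $\{0,1\}$ to the nodes. Normalizing these terms gives a distribution. The *belief* $\mu_i$ of $\sigma$ at site $i$ is the probability that $v_i$ has state 1.

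Until the proof of Theorem 4.4, we fix a level and consider the sites of all its paths together. Their subtrees are disjoint. Each site $i$ is given a nonempty list $\Lambda_i$ of selections, and $N\ge n$ bounds the total length of these lists. An optimal selection $\sigma$ is *covered* if its restriction $\sigma_i$ lies in $\Lambda_i$ for every site $i$.

The size constraint couples all sites. The next lemma shows that, once $O(\log^2n)$ real numbers and a little discrete information are known, each site can recover its part of $\sigma$ from its own belief. The proof combines the one-inclusion predictor [9] with a majority vote, following the sample compression schemes of [13, 2].

**Lemma 4.1.** *There is a family of* rules *$R$, each consisting of functions $R_i:(0,1)\to\Lambda_i\cup\{\bot\}$, with the following properties.*

*(a) For every covered optimal selection $\sigma$, some rule satisfies $R_i(\mu_i)=\sigma_i$ at all sites.*

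*(b) For every rule and site, $(0,1)$ splits into $O(n^4|\Lambda_i|)$ intervals, possibly single points, on which $R_i$ is constant. We call these* pieces.

*(c) The rules fall into $N^{O(\log^3n)}$* types. *Within a type, a rule is specified by a vector $\theta\in\mathbb R^D$, where $D=O(\log^2n)$. The values $R_i(\mu)$ are determined by the signs of $N^{O(1)}$ affine functions of $(\mu,\theta)$ that depend only on the type.*

*Proof.* Consider a set $J$ of sites with a number in $(0,1)$ for each. Let $C(J)$ consist of the tuples in $\prod_{i\in J}\Lambda_i$ whose total score, at these numbers, is strictly larger than that of all other tuples of the same total size. Total sizes lie between 0 and $n$, so $|C(J)|\le n+1$.

Two tuples are *neighbors in coordinate $i$* if they differ only there. A nonempty set in which every tuple has neighbors in at least $t$ coordinates has at least $2^t$ members. This follows by induction, splitting the set on a nonconstant coordinate. By repeatedly removing a tuple with neighbors in the fewest coordinates, we can thus order $C(J)$ so that every tuple has later neighbors in at most $\log_2(n+1)$ coordinates. Fix such an order, depending only on the set $C(J)$.

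Let $d=\lceil4\log_2(n+1)\rceil$ and $r=\lfloor8\ln n\rfloor+1$. A *sample* is a set $A$ of at most $d$ sites, with a number in $(0,1)$ and a list member recorded for each. It *predicts* a selection for site $i$ at $\mu$ as follows. If $i\in A$, it returns the recorded member. Otherwise it forms $C(A\cup\{i\})$, using $\mu$ at site $i$, and takes the last tuple that agrees with the recorded members. It returns coordinate $i$ of that tuple, or $\bot$ if there is none. A *rule* consists of $r$ samples and returns their strict majority prediction, or $\bot$ if there is none.

(a) Use the beliefs of $\sigma$. Replacing $\sigma_i$ by $\alpha_i$ for all $i\in J$ multiplies the value of $\sigma$ by
$$\mathbb E\prod_{i\in J}\frac{z_{x_i}(\alpha_i)}{z_{x_i}(\sigma_i)}\ \ge\ \exp\sum_{i\in J}\big(\mathrm{sc}(\alpha_i,\mu_i)-\mathrm{sc}(\sigma_i,\mu_i)\big),$$
where $x_i$ is the state of $v_i$ and we have used Jensen's inequality. Optimality of $\sigma$ thus gives $(\sigma_i)_{i\in J}\in C(J)$ for every $J$.

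Draw $d+1$ sites independently from an arbitrary distribution, and let $J$ be the set drawn. Use the first $d$ draws, with their true beliefs and selections, to predict the last. An error requires that the last site was drawn only once, and that $(\sigma_i)_{i\in J}$ has a later neighbor in that coordinate. By symmetry among the draws, this has probability at most $\log_2(n+1)/(d+1)\le1/4$.

By the minimax theorem, there is a distribution over these samples that errs with probability at most $1/4$ at each site. By Hoeffding's inequality, $r$ independent samples fail to give a correct strict majority at a given site with probability at most $e^{-r/8}<1/n$. There are at most $n$ sites, so some rule is correct at all of them.

(b) For a sample $A$, let $F_A(t)$ be the best total score of a tuple of size $t$ on $A$, where such a tuple exists. The set $C(A\cup\{i\})$ is determined by the best tuples of each size on $A$, and by which $\alpha\in\Lambda_i$ maximize
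$$\mathrm{sc}(\alpha,\mu)+F_A(t-|\alpha|),\qquad t=0,\dots,n. \tag{2}$$
Scores are affine in $\mu$. So there are at most $|\Lambda_i|$ points at which the best members of $\Lambda_i$ of some size change. Between consecutive points, only one affine function per size matters, and at most $r(n+1)^3$ affine comparisons determine $R_i$. This gives (b).

(c) The type records, for each sample, its sites, its recorded members, and the ranking with ties of all tuples on its sites by total score. The vector $\theta$ holds the at most $rd$ recorded numbers. One ranking is determined by the signs of at most $N^{2d}$ affine functions of at most $d$ variables, so it has $N^{O(d^2)}$ possibilities. There are thus $N^{O(rd^2)}$ types. Within a type, the best tuples of each size are fixed and every $F_A(t)$ is affine in $\theta$. The pairwise differences of the expressions (2) are the required functions. $\square$

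### 4.3 Counting the Selections that Obey a Rule

Fix a rule $R$, an interval $I=[a,b]$ of sites on one path, and a set $\Gamma\subseteq\prod_{i\in I}\Lambda_i$ of *candidates*. For $\alpha\in\prod_{i\in I}\Lambda_i$ and $\eta,\eta'>0$, define
$$Z(\alpha;\eta,\eta')=\sum_{x\in\{0,1\}^I}\eta^{x_a}(\eta')^{x_b}\prod_{i\in I}z_{x_i}(\alpha_i)\prod_{a<i\le b}T_{v_{i-1}}(x_i,x_{i-1}).$$
The numbers $\eta$ and $\eta'$ represent the rest of the tree. Let $\mu_i(\alpha;\eta,\eta')$ be the fraction of this sum with $x_i=1$. A candidate $\alpha$ is *admissible at $(\eta,\eta')$* if:

- **(A1)** $R_i(\mu_i(\alpha;\eta,\eta'))=\alpha_i$ for all $i\in I$;
- **(A2)** $Z(\alpha;\eta,\eta')>Z(\alpha';\eta,\eta')$ whenever $\alpha'\ne\alpha$ has the same total size and arises by overwriting $\alpha$, on a subinterval, with another candidate.

It is *admissible* if this holds for some $(\eta,\eta')$. The counting step below is similar in spirit to Przytycki's bound on arcs that pairwise intersect at most once [15].

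**Lemma 4.2.** *Let $P$ be the total number of pieces at the sites of $I$, and let $E=(n+1)P$. At most $(E+1)^2$ candidates are admissible. At most $E+1$ are admissible with $\eta=1$.*

*Proof.* We first prove an exchange property, then interpret it in a graph, and finally count.

*Exchanges.* Rename the states of $v_{a+1},\dots,v_b$ in turn so that every matrix in $Z$ has a nonnegative determinant. This only reflects some beliefs and pieces, and possibly inverts $\eta'$ and rescales $Z$.

The Gibbs variational principle on a chain [17, Section 4.1] states that $\ln Z(\alpha;\eta,\eta')$ is the maximum over $\mu\in(0,1)^I$ of
$$
\begin{aligned}
\Psi(\alpha,\mu)={}&\mu_a\ln\eta+\mu_b\ln\eta'+\sum_{i\in I}\big(\mathrm{sc}(\alpha_i,\mu_i)+h(\mu_i)\big)\\
&+\sum_{a<i\le b}\big(G_i(\mu_{i-1},\mu_i)-h(\mu_{i-1})-h(\mu_i)\big),
\end{aligned}
$$
and that the only maximizer is $\mu(\alpha;\eta,\eta')$. Here $h$ is binary entropy. The function $G_i$ is the maximum of entropy plus $\mathbb E\ln T_{v_{i-1}}(x_i,x_{i-1})$ over distributions of $(x_{i-1},x_i)$ with the given marginals.

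The function $-G_i$ is the Legendre transform of $(s,t)\mapsto\ln\sum_{x,y}T_{v_{i-1}}(y,x)e^{sx+ty}$. The Hessian of $G_i$ is therefore minus the inverse of the covariance matrix of $(x,y)$ under these weights. Its off-diagonal entry has the sign of the covariance, which is the sign of $\det T_{v_{i-1}}$. Hence $G_i$ is supermodular.

Fix a suitable pair $(\eta,\eta')$ for each candidate being counted. Let $\alpha$ and $\beta$ be two of them, with marginals $\mu$ and $\nu$. Call $c\in(a,b]$ a *switch* if $\alpha$ and $\beta$ have the same total size on $[a,c)$ and
$$(\mu_{c-1}-\nu_{c-1})(\mu_c-\nu_c)\le0.$$
Suppose that $c<c'$ are switches. Exchange $(\alpha_i,\mu_i)$ with $(\beta_i,\nu_i)$ for all $i\in[c,c')$. Both total sizes are preserved. In the sum of the two objectives $\Psi$, only the terms $G_c$ and $G_{c'}$ change, and by supermodularity the sum does not decrease. By (A2) and uniqueness of the maximizing marginals, however, each objective strictly decreases if its arguments change. Hence
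$$\mu_i=\nu_i\quad\text{for all }i\in[c,c'). \tag{3}$$
If both candidates have $\eta=1$, the same argument applies to $[a,c)$ for a single switch $c$, and gives
$$\mu_i=\nu_i\quad\text{for all }i\in[a,c). \tag{4}$$

*Routes.* Form a directed multigraph with vertices $(i,k)$, for $a\le i\le b+1$ and $0\le k\le n$. A piece of site $i$ on which $R_i$ returns a selection of size $s$ gives an arc from $(i,k)$ to $(i+1,k+s)$ whenever $k+s\le n$. There are at most $E$ arcs. The arcs leaving a vertex belong to different pieces, and so do the arcs entering it. Order them as their pieces are ordered in $(0,1)$.

By (A1), the marginals of each candidate being counted trace a *route* from $(a,0)$, and this route determines the candidate. Two paths *cross* at a maximal common subpath, possibly a single vertex, if both enter and leave it and the one entering on the higher arc leaves on the lower arc.

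At a crossing of two routes, $\mu_i-\nu_i$ has opposite signs on the entering and leaving arcs. So some vertex $(c,k)$ of the common subpath gives a switch $c$. By (3), two routes cross at most once, because their marginals differ where they leave the first crossing. By (4), routes with $\eta=1$ do not cross at all.

*Counting.* Consider a nonempty family of distinct paths of equal length from $(a,0)$. A *fork* is a pair $(\pi,e)$ such that the prefix $\pi$ is continued in the family both by the arc $e$ and by a lower arc. Counting leaves in the tree of prefixes shows that the number of paths is one more than the number of forks.

Suppose that $(\pi,e)$ and $(\pi',e)$ are different forks. Say that $\pi$ enters the longest common final part of $\pi$ and $\pi'$ on the higher arc. Continue $\pi$ by an arc below $e$, and continue $\pi'$ by $e$. The resulting paths cross at that final part.

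A family without crossings thus has at most one fork per arc, and at most $E+1$ members. In a family with at most one crossing per pair, the prefixes that form forks with a given arc cannot cross each other, since their continuations would then cross twice. By the bound just proved, there are at most $E+1$ such prefixes. This family therefore has at most $1+E(E+1)\le(E+1)^2$ members. $\square$

### 4.4 Computational Complexity

There are infinitely many rules, but they produce few different sets of admissible candidates. We show this by halving intervals, as in Gusfield's bound for parametric shortest paths [8]. A *listing* on a set of nodes assigns a list of selections to each of them. It *covers* a selection at the root if it contains all its restrictions to those nodes.

**Lemma 4.3.** *There are $N^{O(\log^3n)}$ listings on the top nodes of the paths, each of total length $O(n^5N)$, such that every optimal selection covered by the lists $\Lambda_i$ is covered by one of them.*

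*Proof.* On each path, halve the interval of sites repeatedly. This gives a hierarchy of height $O(\log n)$. Given a rule $R$, define candidate sets from the bottom of the hierarchy upwards. For a single site $i$, use $\Lambda_i$. For a longer interval, use all concatenations of admissible candidates of its two halves. At the top node of the path, list the candidates for the whole path that are admissible with $\eta=1$. By Lemmas 4.1(b) and 4.2, this listing has total length $O(n^5N)$, and all candidate sets have size $N^{O(1)}$.

Let $\sigma$ be a covered optimal selection, and let $R$ be its rule from Lemma 4.1(a). For an interval $I$, sum out the rest of the tree under $\sigma$ and its witness. This gives $\eta,\eta'>0$ such that $Z(\alpha;\eta,\eta')$ is proportional to the value of $\sigma$ with $\alpha$ substituted on $I$. For the whole path, $\eta=1$. The restriction of $\sigma$ satisfies (A1) by the choice of $R$, and (A2) by optimality. By induction it is an admissible candidate for every interval of the hierarchy. So the listing of $R$ covers $\sigma$.

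It remains to count the listings. Fix a type, and process all hierarchies together, one height at a time. Consider a class of rules that agree on the admissible candidates at all smaller heights. They have the same $N^{O(1)}$ candidates at the current height.

Each $Z$ is a polynomial of degree at most two in $(\eta,\eta')$. Each marginal is a quotient of two such polynomials, with a positive denominator when $\eta,\eta'>0$. Substitute the marginals into the affine functions of Lemma 4.1(c) and clear denominators. Add the differences in (A2), and the polynomials $\eta$, $\eta-1$ and $\eta'$. We obtain $N^{O(1)}$ polynomials of degree at most three in $(\eta,\eta',\theta)$.

For a given $\theta$, their set of attained sign vectors determines which candidates are admissible, and which are admissible with $\eta=1$. By Fact 2.1, the class splits into $N^{O(D)}$ classes. After $O(\log n)$ heights, the type has given $N^{O(D\log n)}=N^{O(\log^3n)}$ listings. Multiplying by the number of types proves the lemma. $\square$

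**Theorem 4.4.** *MIE in Boolean trees, with arbitrary evidence and threshold, can be solved exactly and deterministically in time $n^{O(\log^5n)}L^{O(1)}$.*

*Proof.* Let $\mathcal F_j$ be the set of topmost nodes of level at most $j$. We maintain a collection of listings on $\mathcal F_j$ that together cover all optimal selections. For $j=0$, one listing suffices: it contains the at most $3n$ options of the leaves.

The set $\mathcal F_j$ arises from $\mathcal F_{j-1}$ by replacing the sites of the paths of level $j$ with the top nodes of those paths. Discard listings that contain an empty list. Apply Lemma 4.3 to each remaining listing, keeping its lists at the unaffected nodes.

The bound on total length grows by a factor $O(n^5)$ per level. There are at most $\log_2n$ levels to process, so $N\le n^{O(\log n)}$ throughout. The number of listings therefore grows by a factor $n^{O(\log^4n)}$ per level. In the end we have $n^{O(\log^5n)}$ lists at the root, each of length $n^{O(\log n)}$, which contain all optimal selections. This bounds the number of extreme vectors, and hence the running time of the algorithm of Section 4.1. $\square$

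Note that rules, logarithms and perturbations occur only in the analysis. The algorithm itself uses rational arithmetic.

**Corollary 4.5.** *Under ETH, MIE in Boolean trees is neither in P nor NP-hard. The same holds for every fixed rational threshold in $[1/2,1)$.*

*Proof.* Theorem 3.2 excludes polynomial time. By Theorem 4.4, NP-hardness would give a quasi-polynomial algorithm for 3-SAT. $\square$

## 5 Conclusion

Choosing the variables of an explanation is a source of intractability even with treewidth one, binary variables, no evidence, and a threshold arbitrarily close to 1. Table 1 compares our results with the corresponding entries in [11].

| Parameters | Stated in [11] | Proved here, in trees at fixed $q\in[1/2,1)$ |
|---|---|---|
| $(1-p,\mathrm{tw})$ | Open | W[1]-hard with two values; para-NP-hard with three |
| $(1-p,\mathrm{tw},l)$ | FPT | W[1]-hard with two values |
| $(1-p,\mathrm{tw},\lvert\mathbf M\rvert-l)$ | FPT | W[1]-hard with two values |
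| $(\mathrm{tw},l)$ | FPT | W[1]-hard with two values |

Table 1: Parameterized complexity of Most Informative Explanation

Our lower bounds concern the exact decision problem. They use finely tuned probabilities and do not exclude approximation schemes such as the one known for Partial MAP [5]. In Boolean trees, a gap remains between the logarithmic exponent of Theorem 3.2 and the exponent $O(\log^5n)$ of Theorem 4.4. We do not know the best possible power of the logarithm.
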